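# One exponential moment suffices for the wavelet deconvolution of a mixture component

Claude

*Autonomous unpublished manuscript*

**Abstract** Noisy versions $Y=X+\epsilon$ of independent variables are observed, where $\epsilon$ has a known ordinary smooth density and the density of $X$ is a finite mixture with known varying weights. Chesneau (2011) bounded the mean integrated squared error, over Besov balls, of a hard thresholding estimator of one component. We give a short, self-contained proof of this bound for the same estimator. An elementary inequality provides an exponential moment of each truncated empirical coefficient, centered at the true coefficient. This replaces the estimate of the truncation bias, Rosenthal's inequality and Bernstein's inequality. The proof also allows smaller thresholds and a wider range of smoothness.

**Keywords** Deconvolution · Mixture with varying weights · Wavelet thresholding · Truncated mean · Besov balls.

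## 1 Motivations

Suppose that the data are

$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\ldots,n\},\tag{1}$$

where the $2n$ variables on the right are independent, each $\epsilon_v$ has the known density $g$, and $X_v$ has the density

$$h_v=\sum_{d=1}^m w_d(v)f_d .$$

The weights $w_d(v)$ are known, positive, and sum to one over $d$. The densities $f_1,\ldots,f_m$ are unknown, and the target is one of them, $f=f_{d_*}$.

For $m=1$, this is density deconvolution; see Fan (1991) and, for wavelet methods, Pensky and Vidakovic (1999) and Fan and Koo (2002). Without noise, it is the mixture model of Maiboroda (1996). Chesneau (2011) treated (1) with an estimator which discards large summands from each empirical wavelet coefficient, following Delyon and Juditsky (1996), and then discards small coefficients. The main result of that paper, its Theorem 2, bounds the mean integrated squared error (MISE) over a Besov ball of smoothness $s$ by a multiple of

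$$r_n=\left(\frac{z_n\ln(n/z_n)}{n}\right)^{2s/(2s+2\delta+1)},$$

with $z_n$ and $\delta$ as in Section 2.

The original proof estimates the truncation bias, a fourth moment (by Rosenthal's inequality) and a deviation probability (by Bernstein's inequality). It then splits the thresholding error into four sums, two of which are subdivided by level and by the value of the Besov index $p$. General theorems on thresholding, such as those of Kerkyacharian and Picard (2000), Reynaud-Bouret and Rivoirard (2010) and Chaubey et al. (2015), package arguments of this kind. They too rest on a higher moment bound together with a deviation bound.

Our proof needs none of these three estimates. It starts from

$$\exp\left(x1_{\{|x|\le1\}}\right)\le 1+x+x^2,\qquad x\in\mathbb R.\tag{2}$$

The truncation appears only on the left. Hence the first two moments of the *untruncated* summands control an exponential moment of the truncated mean around the *true* coefficient, and no bias term arises. We then bound the thresholding error pointwise in terms of this same exponential and take one expectation.

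The use of inequalities like (2) for mean estimation is due to Catoni (2012); for the version with clipped summands, see Minsker (2018) and Ke et al. (2019). Comparing the thresholding risk with $\min(\beta^2,\lambda^2)$ goes back to Donoho and Johnstone (1994), and our pointwise bound is a variant of one of Delyon and Juditsky (1996). The final summation over levels is the classical one, as in Donoho et al. (1996). Our contribution is to combine these ideas into a direct proof, in which no result of these papers is assumed.

Sections 2 and 3 fix the assumptions and the basis, and Section 4 recalls the estimator. The theorem is stated in Section 5 and proved in Section 6.

## 2 Assumptions and notations

The assumptions are those of Chesneau (2011). We write $\mathcal F(u)(x)=\int_{\mathbb R}u(y)e^{-ixy}dy$.

**Assumption on $f$.** The density $f$ vanishes outside $[0,1]$.

**Assumptions on $g$.** For some $C_*,c_*>0$ and $\delta>1$,

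$$g(x)\le C_*,\qquad |\mathcal F(g)(x)|\ge c_*(1+x^2)^{-\delta/2},\qquad x\in\mathbb R.\tag{3}$$

**Assumptions on the weights.** With $w(v)=(w_1(v),\ldots,w_m(v))^\top$, the matrix $\Gamma_n=n^{-1}\sum_v w(v)w(v)^\top$ is invertible. Following Maiboroda (1996), let $a_v$ be the $d_*$-th coordinate of $\Gamma_n^{-1}w(v)$. Row $d_*$ of the identity $\Gamma_n^{-1}\Gamma_n=I$ reads

$$\frac1n\sum_{v=1}^n a_vw_d(v)=1_{\{d=d_*\}},\qquad d\in\{1,\ldots,m\}.\tag{4}$$

The number $z_n=n^{-1}\sum_v a_v^2$ is required to satisfy $z_n<n/e$. We abbreviate

$$\nu=\frac n{z_n}>e,\qquad \rho=\frac{\ln\nu}{\nu}\in(1/\nu,1).$$

## 3 Wavelets and Besov balls

**Wavelet basis.** Fix $t>1+\delta$, and call a function $u:\mathbb R\to\mathbb R$ *regular* if it is compactly supported and of class $\mathcal C^t$. Then $|\mathcal F(u)(x)|=O((1+|x|)^{-t})$, so that

$$\sigma(u)=\left(\frac{C_*}{2\pi c_*^2}\int_{\mathbb R}(1+x^2)^\delta|\mathcal F(u)(x)|^2dx\right)^{1/2}$$

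is finite. Let $\phi$ and $\psi$ be regular father and mother wavelets supported in $[1-N,N]$. Let $2^\tau\ge 2N$ and $\theta=\sigma(\psi)$. After a correction at the boundary, the dilates $2^{j/2}\phi(2^jx-k)$ and $2^{j/2}\psi(2^jx-k)$ yield regular functions

$$\phi_{\tau,k}\quad(0\le k<2^\tau),\qquad\psi_{j,k}\quad(j\ge\tau,\ 0\le k<2^j),$$

whose restrictions to $[0,1]$ form an orthonormal basis of $\mathbb L^2([0,1])$. Let $A\ge1$ be a constant such that

$$\sigma^2(\psi_{j,k})\le A\theta^22^{2\delta j}\quad\text{for all }j,k.\tag{5}$$

The constant $A$ only records the effect of the boundary correction.

- For exact dilates, a change of variables and $1+4^jx^2\le4^j(1+x^2)$ give $A=1$. Chesneau (2011) computes with every $\psi_{j,k}$ as an exact dilate, so $A=1$ is the convention of that paper.
- A periodized wavelet agrees on $[0,1]$ with a sum of at most two dilates of the same level. As $\sigma$ is a norm, $A=4$ works.
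- The edge wavelets of Cohen et al. (1993) agree on $[0,1]$ with finite combinations of dilates of $\phi$ at level $j+1$, with coefficients independent of $j$. Thus (5) holds with some finite $A$.

**Besov balls.** Put $\alpha_{\tau,k}=\int_0^1f\phi_{\tau,k}$ and $\beta_{j,k}=\int_0^1f\psi_{j,k}$. Write $\beta_j=(\beta_{j,k})_k$ for $j\ge\tau$, and $\beta_{\tau-1}=(\alpha_{\tau,k})_k$. For $s>0$ and $p,r\ge1$, membership of $f\in\mathbb L^2([0,1])$ in $B^s_{p,r}(M)$ means that the sequence

$$\left(2^{j(s+1/2-1/p)}\|\beta_j\|_{\ell^p}\right)_{j\ge\tau-1}$$

has $\ell^r$ norm at most a constant $M^*$ determined by $M$. We use a single consequence, which follows from Hölder's inequality when $p>2$: with $q=\min(p,2)$,

$$\|\beta_j\|_{\ell^q}\le M^*2^{-j(s+1/2-1/q)},\qquad j\ge\tau.\tag{6}$$

## 4 Estimators

**Wavelet coefficient estimators.** For a regular $u$, put

$$K_u(y)=\frac1{2\pi}\int_{\mathbb R}\frac{\overline{\mathcal F(u)(x)}}{\mathcal F(g)(x)}e^{-ixy}dx.$$

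By (3), the quotient belongs to $\mathbb L^1(\mathbb R)\cap\mathbb L^2(\mathbb R)$. Changing $x$ to $-x$ conjugates the integrand, so $K_u$ is real. Define

$$\lambda_j=\theta2^{\delta j}\sqrt\rho,\qquad \eta_j=\theta2^{\delta j}\sqrt{\frac{nz_n}{\ln\nu}}=\frac{n\lambda_j}{\ln\nu},$$

and, with $G_v=a_vK_{\psi_{j,k}}(Y_v)$,

$$\widehat\alpha_{\tau,k}=\frac1n\sum_{v=1}^na_vK_{\phi_{\tau,k}}(Y_v),\qquad \widehat\beta_{j,k}=\frac1n\sum_{v=1}^nG_v1_{\{|G_v|\le\eta_j\}}.$$

**Hard thresholding estimator.** Let $j_1$ be the largest integer with $2^{(2\delta+1)j_1}\le\nu$. The estimator of Chesneau (2011) is

$$\widehat f^H=\sum_{k=0}^{2^\tau-1}\widehat\alpha_{\tau,k}\phi_{\tau,k}+\sum_{j=\tau}^{j_1}\sum_{k=0}^{2^j-1}\widehat\beta_{j,k}1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_j\}}\psi_{j,k},\tag{7}$$

where $\kappa$ is a constant and empty sums are zero.

## 5 Minimax results

**Theorem 1** *In the setting of Sections 2 and 3, let $\widehat f^H$ be given by (7) with $\kappa>A+1$. Let $r\ge1$, and assume one of the following:*

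- *$p\ge2$ and $s>0$;*
- *$1\le p<2$, $s\ge1/p$ and $s>(2\delta+1)(1/p-1/2)$.*

*Then, whenever $f\in B^s_{p,r}(M)$,*

$$\mathbb E\left(\int_0^1\left(\widehat f^H(x)-f(x)\right)^2dx\right)\le C\left(\frac{z_n\ln(n/z_n)}n\right)^{2s/(2s+2\delta+1)},$$

*where $C$ does not depend on $n$, on the weights or on $f_1,\ldots,f_m$.*

This contains Theorem 2 of Chesneau (2011). For $p<2$, that theorem requires the stronger condition $s>(2\delta+1)/p$. It also takes $\kappa\ge8/3+2+2\sqrt{16/9+4}\approx9.47$, whereas $\kappa>2$ suffices here under the same convention, and $\kappa>5$ suffices for periodized wavelets.

**Main conclusion and perspectives.** The model enters the proof only through independence and the two moment computations of Proposition 1. The argument therefore applies to other inverse problems in which each wavelet coefficient has an unbiased estimator that is an average of independent terms with comparable second moment bounds.

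## 6 Proofs

Below, $C$ stands for constants with the independence stated in Theorem 1; its value can change between occurrences.

### 6.1 Auxiliary results

**Proposition 1** *For every regular $u$,*

$$\frac1n\sum_{v=1}^n\mathbb E\big(a_vK_u(Y_v)\big)=\int_0^1fu,\qquad \sum_{v=1}^n\mathbb E\big(a_v^2K_u^2(Y_v)\big)\le nz_n\sigma^2(u).$$

**Proof of Proposition 1.** This is the usual deconvolution computation. Since $\mathbb E(e^{-ixY_v}\mid X_v)=e^{-ixX_v}\mathcal F(g)(x)$, Fubini's theorem and Fourier inversion give $\mathbb E(K_u(Y_v)\mid X_v)=u(X_v)$. Thus $\mathbb E(K_u(Y_v))=\sum_dw_d(v)\int f_du$, and (4) yields the first claim.

The density $h_v\star g$ of $Y_v$ is at most $C_*$. By Plancherel's identity and (3),

$$\mathbb E\big(K_u^2(Y_v)\big)\le C_*\int_{\mathbb R}K_u^2=\frac{C_*}{2\pi}\int_{\mathbb R}\left|\frac{\mathcal F(u)}{\mathcal F(g)}\right|^2\le\sigma^2(u).$$

Multiplying by $a_v^2$ and summing gives the second claim. □

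**Proposition 2** *If $\kappa>A+1$, then for all $j\ge\tau$ and $0\le k<2^j$,*

$$\mathbb E\left(\left(\widehat\beta_{j,k}1_{\{|\widehat\beta_{j,k}|\ge\kappa\lambda_j\}}-\beta_{j,k}\right)^2\right)\le C\min(\beta_{j,k}^2,\lambda_j^2)+8\kappa^2\frac{\lambda_j^2}\nu.$$

**Proof of Proposition 2.** We drop the indices $j,k$ and put $Z=|\widehat\beta-\beta|/\lambda$.

*The exponential moment.* Inequality (2) holds because $e^x-1-x\le(e-2)x^2$ for $|x|\le1$, and $x+x^2\ge0$ for $|x|>1$. By Proposition 1 and (5),

$$\sum_v\mathbb E(G_v)=n\beta,\qquad\sum_v\mathbb E(G_v^2)\le A\eta^2\ln\nu.$$

Apply (2) to $x=\pm G_v/\eta$. Independence and $1+y\le e^y$ give

$$\mathbb E\left(e^{\pm n\widehat\beta/\eta}\right)\le\prod_{v=1}^n\left(1\pm\frac{\mathbb E(G_v)}\eta+\frac{\mathbb E(G_v^2)}{\eta^2}\right)\le e^{\pm n\beta/\eta}\,\nu^A.$$

Divide by $e^{\pm n\beta/\eta}$ and add the two bounds. As $n/\eta=(\ln\nu)/\lambda$, we get

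$$\mathbb E\left(\nu^Z\right)\le2\nu^A.\tag{8}$$

*The pointwise bound.* Put $b=A+1<\kappa$ and $D=|\widehat\beta1_{\{|\widehat\beta|\ge\kappa\lambda\}}-\beta|$. Thresholding moves $\widehat\beta$ by at most $\kappa\lambda$, so $D\le(\kappa+Z)\lambda$.

If $Z\le b$, then $D\le2\kappa\lambda$. Moreover, either $\widehat\beta$ is discarded and $D=|\beta|$, or it is kept and $|\beta|\ge(\kappa-b)\lambda$. In both cases $D\le C\min(|\beta|,\lambda)$.

If $Z>b$, then, since $\kappa>b>1$ and $\nu>e$,

$$\kappa+Z\le2\kappa\left(1+\frac{Z-b}2\right)\le2\kappa\,\nu^{(Z-b)/2}.$$

Hence, whatever the value of $Z$,

$$D^2\le C\min(\beta^2,\lambda^2)+4\kappa^2\lambda^2\nu^{Z-A-1}.$$

Take expectations and use (8). □

### 6.2 Proof of the main result

**Proof of Theorem 1.** All levels $j$ below are integers at least $\tau$. Recall that $q=\min(p,2)$, and define the real number $J$ by $2^{-(2s+2\delta+1)J}=\rho$. Then $\rho\,2^{(2\delta+1)J}=r_n$, and $J<j_1+1$ because $\rho>1/\nu$.

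By Parseval's identity, the MISE is the sum of the mean squared errors of the coefficients. Each of the $2^\tau$ estimators $\widehat\alpha_{\tau,k}$ is unbiased with variance at most $\sigma^2(\phi_{\tau,k})/\nu$, by Proposition 1 and independence.

For $j\le j_1$, we apply Proposition 2. We bound $\min(\beta_{j,k}^2,\lambda_j^2)$ by $\lambda_j^2$ if $j\le J$, and by $\lambda_j^{2-q}|\beta_{j,k}|^q$ if $j>J$.

For $j>j_1$, the squared error is $\beta_{j,k}^2$, which is again at most $C\lambda_j^{2-q}|\beta_{j,k}|^q$. This is trivial if $q=2$. If $q<2$, then (6), $s\ge1/q$ and $2^{(2\delta+1)j}>\nu>1/\rho$ give

$$|\beta_{j,k}|\le M^*2^{-j/2}\le (M^*/\theta)\lambda_j.$$

Altogether, the MISE is at most $C(S_1+S_2+S_3)$, where

$$S_1=\frac1\nu\left(1+\sum_{j\le j_1}2^j\lambda_j^2\right),\qquad S_2=\sum_{j\le J}2^j\lambda_j^2,\qquad S_3=\sum_{j>J}\lambda_j^{2-q}\|\beta_j\|_{\ell^q}^q.$$

Since $2^j\lambda_j^2=\theta^2\rho\,2^{(2\delta+1)j}$ and $2^{(2\delta+1)j_1}\le\nu$, summing geometric series gives

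$$S_1\le C\rho\le Cr_n,\qquad S_2\le C\rho\,2^{(2\delta+1)J}=Cr_n.$$

Finally, let $\gamma=q(s+\delta+1/2)-(2\delta+1)$. It is positive, because $s>(2\delta+1)(1/q-1/2)$ under either hypothesis. By (6) and $2^{-q(s+\delta+1/2)J}=\rho^{q/2}$,

$$S_3\le C\rho^{1-q/2}\sum_{j>J}2^{-\gamma j}\le C\rho^{1-q/2}2^{-\gamma J}=C\rho\,2^{(2\delta+1)J}=Cr_n.$$

The MISE is therefore at most $Cr_n$. □
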